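\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\yd}{y_{\mathrm d}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Sharp convergence rates for a maximally sparse discretization in parabolic optimal control with measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study the variational discretization of Herberg, Hinze and Schumacher for the heat equation in $d$ dimensions, controlled by space-time measures, with $L^q$ tracking for $1<q\le2$, $q<1+2/d$. This method was known to converge, but without a rate. We work with quasi-uniform inner triangulations of a convex or $C^{1,1}$ domain and with grids that resolve the control region. We bound the error of the optimal value by an explicit quantity $\eps_\sigma$, and the errors of the state and, in a weak norm, of the control by $\eps_\sigma^{1/2}$. The time steps may vary freely and need not be coupled to the mesh size $h$. On quasi-uniform time grids, the bounds for the value and the state are attained in the worst case over desired states. If $d=1$ or the largest time step satisfies $\tau\le h^2$, then $\eps_\sigma=(h+\sqrt\tau)^{(d+2)/q-d}$. Otherwise there is a logarithmic loss for $d=2$ and an algebraic loss for $d\ge3$. For $d=3$, $q\ge3/2$ and time steps proportional to $h$, convergence can be arbitrarily slow. Better rates are obtained for more regular desired states.

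\section{Introduction}

Our subject is the numerical approximation of the problem
\begin{equation}
\min_{(u_0,u)\in\cM(\bar\Omega_c)\times\cM(\bar Q_c)}
J(u_0,u):=\tfrac1q\|y-\yd\|_{L^q(Q)}^q+\alpha\|u\|_{\cM(\bar Q_c)}+\beta\|u_0\|_{\cM(\bar\Omega_c)},
\tag{$P$}\label{P}
\end{equation}
in which $y$ is the very weak solution of
\begin{equation}\label{PDE}
\partial_ty-\Delta y=u\ \text{ in }Q=\Omega\times I,\qquad y(0)=u_0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega\times I .
\end{equation}
The data are a bounded domain $\Omega\subset\R^d$, the interval $I=(0,T)$, a control region $Q_c=\Omega_c\times I_c$ with $\Omega_c\subset\subset\Omega$ and $I_c\subset\subset I$, weights $\alpha,\beta>0$, and a desired state $\yd\in L^q(Q)$. Throughout,
\[
1<q\le2,\qquad q<1+\tfrac2d,\qquad \tfrac1p+\tfrac1q=1,\qquad s:=2-\tfrac{d+2}{p}=\tfrac{d+2}{q}-d\in(0,2).
\]
Let $L=-\partial_t-\Delta$. By $W$ we denote the space of weak solutions of $Lw\in L^p(Q)$ with zero terminal and lateral values, normed by $\|Lw\|_{L^p(Q)}$. The controls act on $W$ by integration.

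Herberg, Hinze and Schumacher \cite{HHS} apply variational discretization \cite{Hinze} to \eqref{P}. Let $0=t_0<\dots<t_{N}=T$, $I_k=(t_{k-1},t_k]$, $\tau_k=|I_k|$ and $\tau=\max_k\tau_k$. Let $Y_h$ be the space of linear finite elements with zero boundary values on a triangulation of a polytope $\Omega_h$ with mesh size $h$, and put $\sigma=(\tau,h)$. The $Y_h$-valued functions that are piecewise constant in time form the space $\mathcal Y_\sigma$. Those that are continuous, piecewise linear in time and zero at $T$ form $\mathcal W_\sigma$. The discrete state $y_\sigma\in\mathcal Y_\sigma$ is defined by
\begin{equation}\label{dse}
\int_Q(-y_\sigma\,\partial_tw_\sigma+\nabla y_\sigma\cdot\nabla w_\sigma)\dd x\dd t
=\int_{\bar\Omega_c}w_\sigma(0)\dd u_0+\int_{\bar Q_c}w_\sigma\dd u
\qquad\forall\,w_\sigma\in\mathcal W_\sigma ,
\end{equation}
and the discrete problem is
\begin{equation}
\min_{(u_0,u)\in\cM(\bar\Omega_c)\times\cM(\bar Q_c)}
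J_\sigma(u_0,u):=\tfrac1q\|y_\sigma-\yd\|_{L^q(Q)}^q+\alpha\|u\|_{\cM(\bar Q_c)}+\beta\|u_0\|_{\cM(\bar\Omega_c)}.
\tag{$P_\sigma$}\label{Ps}
\end{equation}
Discrete functions are extended by zero. Tracking over $\Omega_h\times I$, as in \cite{HHS}, changes $J_\sigma$ only by a constant. The attraction of \eqref{Ps} is that it has a solution consisting of Dirac measures at space-time nodes.

The main theorem of \cite{HHS} states that, as $|\sigma|\to0$, the optimal states converge in $L^q(Q)$, the controls converge weakly-$*$, and their norms converge. Rates are left open there. We determine them under the following standing assumption.

\begin{assumption}\label{ass}
The domain $\Omega$ is convex or of class $C^{1,1}$. The triangulations are shape regular and quasi-uniform, $\Omega_h\subset\Omega$, and $\dist(x,\partial\Omega)\le Ch^2$ on $\Omega\setminus\Omega_h$. The set $\Omega_c$ is a Lipschitz polytope, and $\bar\Omega_c$ and $\bar I_c$ are unions of closed grid cells.
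\end{assumption}

Quasi-uniformity and the inclusion $\Omega_h\subset\Omega$ are not listed in \cite{HHS}. They are the usual conditions for the maximum norm estimate of the Ritz projection used there and for $Y_h\subset H_0^1(\Omega)$.

The rates are expressed through
\[
\ell:=h+\sqrt\tau,\qquad
\nu:=\max\Big\{1,\min\Big\{\frac{\tau}{h^2},\frac1\tau\Big\}\Big\},\qquad
\Lambda:=\begin{cases}1,&d=1,\\ (1+\log\nu)^{1/q},&d=2,\\ \nu^{(d-2)/(2p)},&d\ge3,\end{cases}
\]
and
\[
E_\sigma:=\ell^{\,s}\Lambda,\qquad \eps_\sigma:=\min\{1,E_\sigma\}.
\]
Let $(\bar u_0,\bar u)$ solve \eqref{P}, with state $\bar y$ and value $\bar J$. Let $(\bar u_{0,h},\bar u_\sigma)$ be any solution of \eqref{Ps}, with state $\bar y_\sigma$ and value $\bar J_\sigma$. We collect the errors in
\begin{align*}
\cE_\sigma:={}&|\bar J-\bar J_\sigma|^{1/2}+\|\bar y-\bar y_\sigma\|_{L^q(Q)}+\|(\bar u_0,\bar u)-(\bar u_{0,h},\bar u_\sigma)\|_{W^*}\\
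&+\big|\|\bar u\|_{\cM(\bar Q_c)}-\|\bar u_\sigma\|_{\cM(\bar Q_c)}\big|
+\big|\|\bar u_0\|_{\cM(\bar\Omega_c)}-\|\bar u_{0,h}\|_{\cM(\bar\Omega_c)}\big| .
\end{align*}
The following two theorems together are our main result.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $\yd$ range over a bounded subset of $L^q(Q)$. There is a constant $C$ such that
\[
\cE_\sigma^2\le C\,\eps_\sigma
\]
for all sufficiently small $|\sigma|$, with no condition on the ratios of the time steps to each other or to $h$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a nonempty bounded open set $\mathcal O\subset L^q(Q)$ with the following property. Consider any sequence of discretizations with $|\sigma|\to0$ that satisfies Assumption~\ref{ass} and has quasi-uniform time grids, i.e., $\tau\le C\min_k\tau_k$. Put
\[
e_\sigma(\yd):=\min\big\{|\bar J-\bar J_\sigma|,\ \|\bar y-\bar y_\sigma\|_{L^q(Q)}^2\big\}.
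\]
\begin{enumerate}
\item[(a)] For every nonempty open $\mathcal B\subset\mathcal O$ one has $\liminf_{|\sigma|\to0}\eps_\sigma^{-1}\sup_{\yd\in\mathcal B}e_\sigma(\yd)>0$.
\item[(b)] For every positive null sequence $(\eta_\sigma)$, all $\yd$ in a dense $G_\delta$ subset of $\mathcal O$ satisfy $\limsup_{|\sigma|\to0}e_\sigma(\yd)/(\eta_\sigma\eps_\sigma)=\infty$.
\end{enumerate}
\end{theorem}

So neither the exponent $s$, nor the factor $\Lambda$, nor the square root in the state error can be improved. Since $\eps_\sigma$ need not tend to zero for $d\ge3$, we add an estimate that takes the individual desired state into account. It involves the weak Lebesgue spaces $L^{m,\infty}$ and the temporal modulus
\[
\omega(y,\tau):=\sup_{0<t\le\tau}\|y(\cdot,\cdot+t)-y\|_{L^q(\Omega\times(0,T-t))}.
\]

\begin{theorem}\label{thm:regular}
Let Assumption~\ref{ass} hold. Let $q\le m\le1+2/d$, $\yd\in L^q(Q)\cap L^{m,\infty}(Q)$ and $0<\vartheta<1/2$, and put $\gamma:=2-(d+2)(q-1)/m\in[s,sq]$. For small $|\sigma|$ and arbitrary time steps,
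\[
\cE_\sigma^2\le C\big(\ell^{\,\gamma}+\omega(\yd,\tau)^q+\tau^\vartheta\|\bar u_0\|_{\cM(\bar\Omega_c)}\big).
\]
If $d=1$, or if $\tau/h^2$ stays bounded, then $\cE_\sigma^2\le C\ell^{\,\gamma}$.
\end{theorem}

For $m=q$ the right-hand side tends to zero for every $\yd\in L^q(Q)$. Under Assumption~\ref{ass}, this contains the convergence theorem of \cite{HHS}, since bounded controls that converge in $W^*$ converge weakly-$*$.

We now place these results in the literature. Problem \eqref{P} is due to Casas and Kunisch \cite{CK}, who prove convergence of a discontinuous Galerkin scheme. Rates are available for elliptic problems \cite{CCK1,PV}, for controls in $L^2(I;\cM(\Omega))$ \cite{CCK2} or $\cM(\Omega;L^2(I))$ \cite{KPV}, and for initial measures with terminal observation \cite{LVW}. The closest result is that of Gong and Liang \cite{GL}. They use the same time discretization, which comes from \cite{DHV}, for controls that are measures in time and $L^2$ functions in space. With quadratic tracking they obtain the orders $h+\sqrt\tau$ for the value and $(h+\sqrt\tau)^{1/2}$ for the state. Space-time Dirac sources are excluded in all these settings, and we know of no earlier rate for \eqref{Ps}. The passage from the state equation to the optimal value, and from there by a square root to the optimal state, follows the pattern of \cite{PV,KPV,GL}.

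The weak damping of the Crank--Nicolson scheme for rough data is well known \cite{Ran,GC}, as is the role of a CFL condition in its space-time stability \cite{LM}. The factor $\Lambda$ measures the exact effect of this phenomenon on \eqref{Ps}. For the spatial error we adapt Nitsche's weighted norm technique, see \cite{RS}. Related resolvent estimates on smooth domains are proved in \cite{BTW}, and their use in contour integrals is standard \cite{Thomee}.

Section~\ref{sec:cont} collects the facts needed about \eqref{P}. In Section~\ref{sec:vd} we analyze the discrete state equation and prove Theorems~\ref{thm:upper} and~\ref{thm:regular}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:sharp}, and Section~\ref{sec:cons} draws consequences for the choice of grids.

\section{Continuous Optimality System}\label{sec:cont}

A control is regarded as a single measure $\mu=(u_0,u)$ on the compact set $Z=(\bar\Omega_c\times\{0\})\cup\bar Q_c$. The optimal controls are $\bar\mu$ and $\bar\mu_\sigma$. We write $S,S_\sigma\colon\cM(Z)\to L^q(Q)$ for the solution operators of \eqref{PDE} and \eqref{dse}, and $S^*,S_\sigma^*\colon L^p(Q)\to C(Z)$ for their preadjoints. Thus $S^*Lw=w|_Z$ for $w\in W$, and $\|\mu\|_{W^*}=\|S\mu\|_q$. Here $\|\cdot\|_q$ is the norm of $L^q(Q)$, and $(\cdot,\cdot)$ will be the pairing of $L^p(Q)$ with $L^q(Q)$. Norms of measures and operators carry no index. Since $S\mu=\int_ZS\delta_b\dd\mu(b)$, and likewise for $S_\sigma$, operator bounds need only be checked on Dirac measures. Constants $c,C>0$ do not depend on $\sigma$, and $|\sigma|$ is always small.

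\subsection{State Equation}

Let $A=-\Delta$ with Dirichlet conditions. Put $\kappa:=d/(2p)$, so that $s/2=1/q-\kappa>0$. The kernel of $e^{-\zeta A}$ satisfies the Gaussian bound
\begin{equation}\label{gauss}
|e^{-\zeta A}(x,x')|\le C|\zeta|^{-d/2}\exp(-c|x-x'|^2/|\zeta|),\qquad|\arg\zeta|\le3\pi/8,
\end{equation}
see \cite[Section 3.4]{Davies}. The state $S\delta_{(x,t')}$ equals $e^{-(t-t')A}\delta_x$ for $t>t'$ and vanishes before.

\begin{lemma}\label{lem:state}
Let $0<\vartheta<1/2$, $\mu\in\cM(Z)$ and $(x,t),(x',t')\in Z$.
\begin{enumerate}
\item[(i)] $\|S\mu\|_q+\|S\mu\|_{L^{1+2/d,\infty}(Q)}\le C\|\mu\|$ and $\omega(S\mu,\tau)\le C\tau^{s/2}\|\mu\|$.
\item[(ii)] $\|S(\delta_{(x,t)}-\delta_{(x',t')})\|_q\le C(|t-t'|^{s/2}+|x-x'|^{\min\{s,2\vartheta\}})$.
\item[(iii)] If $v\in\cM(\bar\Omega_c)$ annihilates affine functions and is supported in a ball of small radius $\rho$, then $\|S(v\otimes\delta_t)\|_q\le C\rho^s\|v\|$.
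\end{enumerate}
\end{lemma}

\begin{proof}
The Gaussian belongs to $L^{1+2/d,\infty}(\R^{d+1})$, and this space is normable. This gives the first bound in (i).

Let $\|f\|_{L^p(\Omega)}\le1$. By \eqref{gauss}, $|e^{-tA}f|\le Ct^{-\kappa}$. Interior estimates for caloric functions then give $|D_x^je^{-tA}f|\le Ct^{-\kappa-j/2}$ near $\bar\Omega_c$ for $j\le2$ and $t\le 2T$. By duality, at time $t$ after the source, the $L^q(\Omega)$ norm of a temporal difference with increment $\rho^2$ is at most $Ct^{-\kappa}\min\{1,\rho^2/t\}$. By Taylor's formula the same holds for the state in (iii) if $\|v\|=1$. This function has $L^q(0,\infty)$ norm $C\rho^s$, which proves (iii) and the temporal estimates.

For a spatial difference with increment $\rho$ the bound is $Ct^{-\kappa}\min\{1,\rho/\sqrt t\}$. Its $L^q(I)$ norm is at most $C\rho^s$ if $s<1$, and at most $C\rho^{2\vartheta}$ if $s\ge1$.
\end{proof}

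By (ii) and the Arzel\`a--Ascoli theorem, $S^*$ is compact.

\subsection{Optimality Conditions and Convexity}

Put $R(\mu)=\alpha\|u\|+\beta\|u_0\|$, $\Phi(y)=\frac1q\|y-\yd\|_q^q$, $\Psi(a)=|a|^{q-2}a$, and
\[
D(y,y'):=\Phi(y)-\Phi(y')-(\Psi(y'-\yd),y-y').
\]
For real $a,v$, the expressions $\frac1q|a+v|^q-\frac1q|a|^q-\Psi(a)v$ and $|a+v|^q+|a|^q-2|a+v/2|^q$ are both comparable to $(|a|+|v|)^{q-2}v^2$. Together with H\"older's inequality this gives, for $y,y',\yd$ in a bounded subset of $L^q(Q)$,
\begin{gather}
c\|y-y'\|_q^2\le D(y,y')\le C\int_Q(|y'-\yd|+|y-y'|)^{q-2}|y-y'|^2\le C\|y-y'\|_q^q,\label{breg}\\
\Phi(y)+\Phi(y')-2\Phi\big(\tfrac12(y+y')\big)\ge c\|y-y'\|_q^2.\label{mid}
\end{gather}

We call $w\in C(Z)$ \emph{feasible} if $|w|\le\alpha$ on $\bar Q_c$ and $|w|\le\beta$ on $\bar\Omega_c\times\{0\}$. Equivalently, $\langle\mu,w\rangle+R(\mu)\ge0$ for all $\mu$. Both control problems have solutions by the direct method, and their optimal states are unique. Subdifferential calculus gives the optimality conditions of \cite{CK,HHS}: a control $\bar\mu$ solves \eqref{P} if and only if
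\begin{equation}\label{opt}
\bar w:=S^*\bar z\ \text{ is feasible and }\ \langle\bar\mu,\bar w\rangle+R(\bar\mu)=0,\qquad\text{where }\bar z:=\Psi(S\bar\mu-\yd).
\end{equation}
The same holds for \eqref{Ps} with $S_\sigma$ in place of $S$.

Comparison with the zero control bounds all optimal controls and states in terms of $\|\yd\|_q$. By \eqref{breg} and \eqref{opt}, $J(\mu)-\bar J\ge c\|S\mu-\bar y\|_q^2$ on bounded sets. Since $J$ is locally Lipschitz in $\yd$, it follows that $\bar J$ and $\bar y$ depend continuously on $\yd$. For fixed $\sigma$, so do $\bar J_\sigma$ and $\bar y_\sigma$.

\section{Variational Discretization}\label{sec:vd}

The results of the first three subsections do not involve $\yd$. We will also use them with $q$ replaced by smaller exponents.

\subsection{Discretization in Space}

Let $P_h$ be the $L^2$ projection onto $Y_h$ and $A_h$ the Galerkin approximation of $A$. On the contour $\Xi=\{\lambda:|\arg\lambda|=\pi/4\}$ we consider
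\[
G_\lambda=(A-\lambda)^{-1},\qquad G_{\lambda,h}=(A_h-\lambda)^{-1}P_h .
\]
A \emph{bump of radius $r$} is a function $\varphi$ with $|\varphi|\le Cr^{-d}$ that is supported in $\bar\Omega_c\cap\bar B(x_0,r)$ for some $x_0\in\bar\Omega_c$.

\begin{lemma}\label{lem:res}
Let $\varphi$ be a bump of sufficiently small radius $r\ge h$. For all $\lambda\in\Xi$,
\begin{align}
\|(G_\lambda-G_{\lambda,h})\varphi\|_{L^q(\Omega)}&\le Ch^2r^{-2\kappa},\label{res1}\\
\|G_\lambda\varphi\|_{L^q(\Omega)}+\|G_{\lambda,h}\varphi\|_{L^q(\Omega)}&\le C|\lambda|^{-1}\min\{|\lambda|,r^{-2}\}^\kappa.\label{res2}
\end{align}
Moreover,
\begin{equation}\label{semi}
\|(e^{-tA}-e^{-tA_h}P_h)\varphi\|_{L^q(\Omega\times(0,\infty))}\le Ch^s .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{I -} \textit{Reduction.}
Write $G_\lambda=\int e^{\lambda\zeta}e^{-\zeta A}\dd\zeta$ along the ray $\arg\zeta=\frac32\arg\lambda$. We have $\|\varphi\|_{L^1}\le C$ and $\|\varphi\|_{L^q}\le Cr^{-2\kappa}$. So \eqref{gauss} yields \eqref{res2} for $G_\lambda$. It also yields
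\begin{equation}\label{max}
|\lambda|\,|G_\lambda f|\le C\,\mathsf Hf ,
\end{equation}
where $\mathsf H$ is the Hardy--Littlewood maximal operator.

On quasi-uniform meshes $P_h$ is uniformly bounded in every Lebesgue norm \cite{DDW}. With inverse estimates, $A_h$ therefore has norm at most $C_1h^{-2}$ in $L^q(\Omega)$. For $|\lambda|\ge2C_1h^{-2}$ a Neumann series gives \eqref{res2}, and \eqref{res1} follows. For $|\lambda|\le2C_1h^{-2}$ we have $h^2r^{-2\kappa}\le C|\lambda|^{-1}\min\{|\lambda|,r^{-2}\}^\kappa$, so \eqref{res1} implies \eqref{res2}. It remains to prove \eqref{res1} in this range.

\textbf{II -} \textit{Weighted approximation.}
In Steps II and III, $\|\cdot\|$ is the norm of $L^2(\Omega)$. Fix $a$ with $d(1/q-1/2)<a<d/2$ and let
\[
\varrho(x)=(|x-x_0|^2+K^2r^2)^{a/2},\qquad K\ge1,\quad Kr\le1.
\]
Until $K$ is chosen, constants do not depend on it. Let $\varpi\in\{\varrho,1/\varrho\}$. By scaling, $\varpi^2$ is a Muckenhoupt $A_2$ weight with a fixed constant. Hence $\mathsf H$ and the second order Riesz transforms are uniformly bounded on $L^2(\varpi^2\dd x)$ \cite[Chapter V]{Stein}.

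Let $v=G_\lambda f$ and $g=Av=f+\lambda v$. By \eqref{max}, $\|\varpi g\|\le C\|\varpi f\|$. The Newton potential $U$ of $g$ therefore satisfies $\sum_{j\le2}\|\varpi D^jU\|\le C\|\varpi f\|$. Take a fixed $\chi\in C_c^\infty(\Omega)$ that equals $1$ near $\bar\Omega_c$. Then $v-\chi U\in H_0^1(\Omega)$, and its Laplacian is supported where $\varpi$ is comparable to $1$. By $H^2$ regularity, $\|v-\chi U\|_{H^2(\Omega)}\le C\|\varpi f\|$. Near $\bar\Omega_c$ this function is harmonic, so it and its derivatives obey the same bound pointwise there. As $\|\varpi\|\le C$, we obtain $\sum_{j\le2}\|\varpi D^jv\|\le C\|\varpi f\|$.

Let $\Pi_h$ be the Scott--Zhang interpolant \cite{SZ} with its boundary nodal values set to zero, and put $\tn{v}_\varpi^2=\|\varpi\nabla v\|^2+|\lambda|\|\varpi v\|^2$. The weight varies by a bounded factor on each element patch. The local interpolation estimates thus give
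\begin{equation}\label{wapprox}
\|\varpi(v-\Pi_hv)\|+h\,\tn{v-\Pi_hv}_\varpi\le Ch^2\|\varpi f\|,\qquad v=G_\lambda f .
\end{equation}
Near $\partial\Omega$ the weight is comparable to $1$. There we have used the usual estimates on a strip of width $Ch^2$: the norms $\|v\|_{L^2(\Omega\setminus\Omega_h)}$, $h\|\nabla v\|_{L^2(\Omega\setminus\Omega_h)}$ and $\|v\|_{L^2(\partial\Omega_h)}$ are at most $Ch^2\|(1-\chi)v\|_{H^2(\Omega)}$.

\textbf{III -} \textit{Energy and duality.}
Let $B(v,\psi)=\int_\Omega\nabla v\cdot\nabla\bar\psi-\lambda v\bar\psi$. Put $v=G_\lambda\varphi$, $e=v-G_{\lambda,h}\varphi$ and $e_h=\Pi_hv-G_{\lambda,h}\varphi$. Then $B(e,\cdot)=0$ on $Y_h$. Since $|\arg\lambda|=\pi/4$ and $|D^j\varrho^2|\le C(Kr)^{-j}\varrho^2$,
\[
\tn{e_h}_\varrho^2\le C|B(e_h,\varrho^2e_h)|+C(Kr)^{-1}\|\varrho e_h\|\,\tn{e_h}_\varrho .
\]
Let $\psi_h\in Y_h$ be the nodal interpolant of $\varrho^2e_h$. As $e_h$ is affine on each element, interpolation and inverse estimates give $\tn{\varrho^2e_h-\psi_h}_{1/\varrho}\le C(Kr)^{-1}\|\varrho e_h\|$. Using $B(e_h,\psi_h)=B(\Pi_hv-v,\psi_h)$ and Young's inequality, we find
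\[
\tn{e_h}_\varrho\le C\tn{v-\Pi_hv}_\varrho+C(Kr)^{-1}\|\varrho e_h\| .
\]
With \eqref{wapprox}, this yields $\tn{e}_\varrho\le Ch\|\varrho\varphi\|+C(Kr)^{-1}\|\varrho e\|$. Now let $\psi=G_{\bar\lambda}(\varrho^2e)$. By \eqref{wapprox} for $\varpi=1/\varrho$,
\[
\|\varrho e\|^2=B(e,\psi-\Pi_h\psi)\le Ch\,\tn{e}_\varrho\|\varrho e\| .
\]
Hence $\|\varrho e\|\le Ch^2\|\varrho\varphi\|+CK^{-1}\|\varrho e\|$. We fix $K$ large and get $\|\varrho e\|\le Ch^2r^{a-d/2}$. The Lebesgue norm of $1/\varrho$ with exponent $(1/q-1/2)^{-1}$ is at most $Cr^{d/q-d/2-a}$. H\"older's inequality now gives \eqref{res1}.

\textbf{IV -} \textit{Proof of \eqref{semi}.}
The function in \eqref{semi} equals $\frac1{2\pi i}\int_\Xi e^{-t\lambda}(G_\lambda-G_{\lambda,h})\varphi\dd\lambda$, with $\Xi$ suitably oriented. By \eqref{res1} and \eqref{res2}, its $L^q(\Omega)$ norm is at most $C\min\{h^{2-2\kappa}/t,\,t^{-\kappa}\}$. Integration in time completes the proof.
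\end{proof}

\subsection{Discretization in Time}

Fix $n<N$ and define
\[
X_n=1,\qquad F_k=\frac{X_{k-1}}{1+\tau_k\lambda/2},\qquad X_k=(1-\tau_k\lambda/2)F_k\qquad(k>n).
\]
Let $F^n(t,\lambda)=F_k$ for $t\in I_k$, $k>n$, and $H^n(t,\lambda)=e^{-(t-t_n)\lambda}$ for $t>t_n$. Both are set to zero for $t\le t_n$. For every continuous function $\psi$ that is piecewise linear on the time grid, a telescoping sum gives
\begin{equation}\label{scalar}
\int_I(-\psi'+\lambda\psi)F^n\dd t=\psi(t_n)-X_N\psi(T).
\end{equation}
Comparison with \eqref{dse} shows that $S_\sigma(\varphi\otimes\delta_{t_n})=F^n(\cdot,A_h)P_h\varphi$.

For $\tau|\lambda|\gg1$ the function $F^n$ can oscillate for a long time. We remove the oscillation by averaging. Merge consecutive time intervals into \emph{blocks} of length between $\tau$ and $3\tau$, in such a way that $\bar I_c$ is a union of closed blocks. Let $\psi_i$ be the hat functions of this coarser grid, including those at $0$ and $T$, and put
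\[
My(t)=\int_Ik(t,t')y(t')\dd t',\qquad k(t,t')=\sum_i\frac{\psi_i(t)\psi_i(t')}{\int_I\psi_i}.
\]
The kernel is symmetric, has integral $1$ in each variable, satisfies $0\le k\le C/\tau$, and vanishes for $|t-t'|>6\tau$. Thus $M$ is a contraction on $L^q$, and
\begin{equation}\label{Mapprox}
\|y-My\|_q^q\le\int_I\!\int_Ik(t,t')\|y(t)-y(t')\|_{L^q(\Omega)}^q\dd t\dd t'\le C\omega(y,\tau)^q .
\end{equation}
For a block $B\subset\bar I_c$ let $F^B=\sum_nc_nF^n$, where $c_n$ is the mean over $B$ of the fine grid hat function at $t_n$. These weights are nonnegative and sum to $1$.

\begin{lemma}\label{lem:scalar}
Let $\lambda\in\Xi$ and $\xi=\tau|\lambda|$. On every time grid,
\begin{align}
\|F^n-H^n\|_{L^q(I)}&\le C\tau^{1/q}\xi^{1/p}&&(\xi\le1),\label{low}\\
\|F^n\|_{L^b(I)}&\le C\tau^{1/b}\xi^{1/b-1}&&(\xi\ge1,\ 1\le b\le2),\label{high}\\
\|MF^n\|_{L^q(I)}+\|F^B\|_{L^q(I)}&\le C\tau^{1/q}\xi^{-1}&&(\xi\ge1).\label{filtered}
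\end{align}
On quasi-uniform time grids one also has $|F^n|\le C/\xi$.
\end{lemma}

\begin{proof}
Let $\mathsf r(\zeta)=(1-\zeta/2)/(1+\zeta/2)$, so that $X_k=\mathsf r(\tau_k\lambda)X_{k-1}$. On $\Xi$,
\begin{equation}\label{damp}
1-|\mathsf r(\zeta)|^2=\sqrt2\,|\zeta|\,|1+\zeta/2|^{-2}.
\end{equation}
In particular $|X_k|\le1$, which gives the last assertion.

For $\zeta\in\Xi$ with $|\zeta|\le1$ we have $|\mathsf r(\zeta)|\le e^{-c|\zeta|}$ and $|\mathsf r(\zeta)-e^{-\zeta}|\le C|\zeta|^2$. For $\xi\le1$, telescoping the products gives $|F^n-H^n|\le C\xi e^{-c|\lambda|(t-t_n)}$ with a smaller $c$. This proves \eqref{low}.

Let $\xi\ge1$. From \eqref{damp} and $1-|\mathsf r|^b\ge(1-|\mathsf r|^2)/2$ we get
\[
|X_{k-1}|^b-|X_k|^b\ge c\,\tau_k|\lambda|\,|F_k|^b\,|1+\tau_k\lambda/2|^{b-2}\ge c\,|\lambda|\,\xi^{b-2}\,\tau_k|F_k|^b .
\]
The left-hand sides sum to at most $1$, and \eqref{high} follows.

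Identity \eqref{scalar} with $\psi=\psi_i$ gives
\[
|\lambda|\,\Big|\int_I\psi_iF^n\Big|\le\frac1\tau\int_{\supp\psi_i}|F^n|+\psi_i(t_n)+\psi_i(T).
\]
Hence $\|MF^n\|_{L^q(I)}\le C\xi^{-1}(\|F^n\|_{L^q(I)}+\tau^{1/q})$. If $B$ has the endpoints $t_i<t_j$, then
\[
\lambda|B|F^B=\mathbf 1_B-F^i+F^j .
\]
Indeed, both sides are piecewise constant and have the same integral against $-\psi'+\lambda\psi$ for every $\psi$ as in \eqref{scalar} with $\psi(T)=0$, and these integrals determine a piecewise constant function. Now \eqref{filtered} follows from \eqref{high}.
\end{proof}

\subsection{Error of the State Equation}

\begin{theorem}\label{thm:state}
Let Assumption~\ref{ass} hold and let $0<\vartheta<1/2$.
\begin{enumerate}
\item[(a)] If $E_\sigma<1$, or if the time grids are quasi-uniform, then $\|S-S_\sigma\|\le CE_\sigma$.
\item[(b)] $\|S-MS\|+\|S-MS_\sigma\|\le C\ell^s$.
\item[(c)] For each $\mu=(u_0,u)$ there is $\tilde\mu\in\cM(Z)$, independent of $q$ and $\vartheta$, with $R(\tilde\mu)\le R(\mu)$ and $\|S_\sigma\tilde\mu-S\mu\|_q\le C(\ell^s\|\mu\|+\tau^\vartheta\|u_0\|)$.
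\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{I -} \textit{Reduction to high frequencies.}
For $x\in\bar\Omega_c$ choose an element in $\bar\Omega_c$ that contains $x$. Let $\varphi_x$ be the affine function on this element, extended by zero, that represents evaluation at $x$ on affine functions. It is a bump of radius $h$. Replacing $\delta_x$ by $\varphi_x$ leaves the discrete state unchanged. So does replacing $\delta_t$, $t\in\bar I_c$, by the convex combination of the two neighboring nodal Dirac measures with barycenter $t$. By Lemma~\ref{lem:state}, these replacements change the continuous state by at most $C\ell^s$.

For a function $f(t,\lambda)$ put
\[
[f]_r:=\tau^{-\kappa}\Big\|\int_1^\infty\big|f(\cdot,\xi e^{i\pi/4}/\tau)\big|\,\min\{\xi,\tau/r^2\}^\kappa\,\frac{\mathrm d\xi}{\xi}\Big\|_{L^q(I)} .
\]
Let $\varphi$ be a bump of radius $r\ge h$, let $c_n$ be convex weights, and let $M'$ be $M$ or the identity. We claim that
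\begin{equation}\label{reduce}
\Big\|M'(S_\sigma-S)\Big(\varphi\otimes\sum_nc_n\delta_{t_n}\Big)\Big\|_q\le C\ell^s+C\Big[M'\sum_nc_nF^n\Big]_r .
\end{equation}
By \eqref{semi} we may replace $S(\varphi\otimes\delta_{t_n})$ by $H^n(\cdot,A_h)P_h\varphi$. Since $F^n$ is holomorphic in the right half plane and $O(1/|\lambda|)$ at infinity,
\[
(F^n-H^n)(t,A_h)P_h\varphi=\frac1{2\pi i}\int_\Xi(F^n-H^n)(t,\lambda)\,G_{\lambda,h}\varphi\dd\lambda .
\]
We apply $M'\sum_nc_n$ under the integral and use \eqref{res2}. By \eqref{low}, the part $\xi\le1$ contributes at most $C\tau^{s/2}\int_0^1\xi^{1/p+\kappa-1}\dd\xi$. For $\xi\ge1$ the terms $H^n$ contribute at most $C\tau^{s/2}\int_1^\infty\xi^{\kappa-1/q-1}\dd\xi$. Both integrals are finite, and the rest is the last term in \eqref{reduce}.

By \eqref{high} and \eqref{filtered}, and since $\kappa<1$,
\begin{equation}\label{easy}
[F^n]_r\le C\tau^{s/2}\quad\text{if }r\ge\sqrt\tau,\qquad [MF^n]_h+[F^B]_h\le C\tau^{s/2}.
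\end{equation}

\textbf{II -} \textit{Proof of (a).}
It suffices to show $[F^n]_h\le C\tau^{s/2}\Lambda$. By \eqref{easy} we may assume $h^2<\tau$. We split the integral at $\xi=\nu$. By \eqref{high}, the part $\xi\le\nu$ is at most
\[
C\tau^{s/2}\int_1^\nu\xi^{(d-2)/(2p)}\,\frac{\mathrm d\xi}{\xi},
\]
which suffices for $d\ne2$.

For $d=2$ we have $\kappa=1/p$ and $1<q<2$. The $J$-method for the real interpolation space $L^q=(L^1,L^2)_{2/p,q}$ \cite[Theorems 3.3.1 and 5.2.1]{BL} gives
\[
\Big\|\int f_\xi\frac{\mathrm d\xi}{\xi}\Big\|_{L^q(\R)}^q\le C\int\Big(\xi^{-1/p}\max\big\{\|f_\xi\|_{L^1(\R)},\ \xi^{1/2}\|f_\xi\|_{L^2(\R)}\big\}\Big)^q\frac{\mathrm d\xi}{\xi}.
\]
Take $f_\xi(t)=\xi^{1/p}|F^n(\tau t,\xi e^{i\pi/4}/\tau)|$ for $1\le\xi\le\nu$, extended by zero. By \eqref{high} with $b=1,2$, the expression in parentheses is bounded. So the part $\xi\le\nu$ is at most $C\tau^{s/2}(\log\nu)^{1/q}$.

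It remains to bound the part $\xi\ge\nu$ by $C\tau^{s/2}\nu^{\kappa-1/p}\le C\tau^{s/2}\Lambda$. If $h\ge\tau$, then $\nu=\tau/h^2$, and this follows from \eqref{high}. If $h<\tau$, then $\nu=1/\tau$, and the required bound is $C\tau^{1-2\kappa}$. On quasi-uniform time grids it follows from $|F^n|\le C/\xi$. For $p>d$, i.e., $\kappa<1/2$, it follows on any grid from $\|F^n\|_{L^q(I)}\le C\|F^n\|_{L^2(I)}\le C(\tau/\xi)^{1/2}$. Finally, $p\le d$ and $h<\tau$ imply $d\ge3$ and $E_\sigma\ge\tau^{1-d/p}\ge1$, where nothing is claimed for general grids.

\textbf{III -} \textit{Proof of (b) and (c).}
Lemma~\ref{lem:state}(i) and \eqref{Mapprox} give $\|S-MS\|\le C\tau^{s/2}$. Step I gives $\|M(S-S_\sigma)\|\le C\ell^s$. This proves (b).

For (c) we replace each Dirac measure by a probability measure on the same component of $Z$ and integrate against $\mu$. If $(x,t)\in\bar Q_c$, we take $\delta_x\otimes\mathbf 1_B/|B|$, where $B\subset\bar I_c$ is a closed block containing $t$. Its discrete state is $F^B(\cdot,A_h)P_h\varphi_x$. By \eqref{reduce}, \eqref{easy} and Lemma~\ref{lem:state}, the error is at most $C\ell^s$. If $t=0$ and $\tau\le h^2$, we keep $\delta_{(x,0)}$ and use (a). If $t=0$ and $\tau>h^2$, we take the normalized indicator function of $\Omega_c\cap B(x,\sqrt\tau)$. It is a bump of radius $\sqrt\tau$ because $\Omega_c$ is Lipschitz. By \eqref{reduce}, \eqref{easy} and Lemma~\ref{lem:state}(ii), the error is at most $C(\ell^s+\tau^\vartheta)$.
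\end{proof}

Since $\nu\le4\ell^{-2}$, part (a) with an exponent close to $1$ in place of $q$ shows that
\begin{equation}\label{smooth}
\|(S^*-S_\sigma^*)z\|_{C(Z)}=o(\ell^{\,\gamma})\qquad\text{for all }z\in L^\infty(Q)\text{ and }\gamma<2 .
\end{equation}

\subsection{Error of the Control Problem}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:regular}]
Put $e=\bar y_\sigma-\bar y$, and let $\bar z$ and $\bar w$ be as in \eqref{opt}.

\textbf{I -} \textit{Reduction to the value and the state.}
We have
\[
S(\bar\mu_\sigma-\bar\mu)=(S-MS_\sigma)\bar\mu_\sigma+Me+(MS-S)\bar\mu .
\]
So Theorem~\ref{thm:state}(b) gives $\|\bar\mu_\sigma-\bar\mu\|_{W^*}\le\|e\|_q+C\ell^s$.

Let $\chi(t)$ be smooth with $\chi(0)=0$ and $\chi=1$ on $\bar I_c$. Regarding $\bar w$ as an element of $W$, we have $\|\chi\bar w\|_W\le C$. By \eqref{opt},
\[
\alpha\|\bar u_\sigma\|\ge-\langle\bar\mu_\sigma,\chi\bar w\rangle\ge\alpha\|\bar u\|-C\|\bar\mu_\sigma-\bar\mu\|_{W^*}.
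\]
Using $1-\chi$ gives the same inequality for the initial controls. In addition, $|R(\bar\mu_\sigma)-R(\bar\mu)|\le|\bar J_\sigma-\bar J|+C\|e\|_q$. This bounds both differences of norms from both sides. As the optimal values are bounded,
\[
\cE_\sigma^2\le C\big(|\bar J_\sigma-\bar J|+\|e\|_q^2+\ell^{2s}\big).
\]
The last term is harmless because $s\le\gamma\le2s$.

\textbf{II -} \textit{Proof of Theorem~\ref{thm:upper}.}
Let $R(\mu)\le R(\bar\mu)$ and $g=S_\sigma\mu-\bar y$. From $\bar J_\sigma\le J_\sigma(\mu)$ and \eqref{breg},
\begin{equation}\label{up}
\bar J_\sigma-\bar J\le(\bar z,g)+C\|g\|_q^q .
\end{equation}
By \eqref{opt},
\begin{equation}\label{vi}
(\bar z,S(\bar\mu_\sigma-\bar\mu))+R(\bar\mu_\sigma)-R(\bar\mu)\ge0 .
\end{equation}
Together with \eqref{breg} this gives
\begin{equation}\label{down}
\bar J_\sigma-\bar J\ge c\|e\|_q^2+(\bar z,(S_\sigma-S)\bar\mu_\sigma).
\end{equation}
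If $E_\sigma<1$, take $\mu=\bar\mu$ and apply Theorem~\ref{thm:state}(a) in \eqref{up} and \eqref{down}. If $E_\sigma\ge1$, the a priori bounds suffice.

\textbf{III -} \textit{Use of higher integrability.}
Let $p_*=m/(q-1)\ge p$, so that $\gamma=2-(d+2)/p_*$. By Lemma~\ref{lem:state}(i), $\bar z\in L^p(Q)\cap L^{p_*,\infty}(Q)$. Choose $p_1>p_*$, with conjugate $q_1$ and $s_1=2-(d+2)/p_1$, such that $\vartheta_1:=\vartheta+(s_1-\gamma)/2<1/2$. Splitting $\bar z$ at the level $|\bar z|=\ell^{-(d+2)/p_*}$ gives
\begin{equation}\label{pair}
|(\bar z,g)|\le C\big(\ell^{\,\gamma-s}\|g\|_q+\ell^{\,\gamma-s_1}\|g\|_{q_1}\big)\qquad\text{for all }g\in L^q(Q).
\end{equation}
If $d=1$ or $\tau/h^2$ is bounded, then $\Lambda$ is bounded for both $q$ and $q_1$. Theorem~\ref{thm:state}(a) for these two exponents, \eqref{up}, \eqref{down} and $\gamma\le sq$ then give $\cE_\sigma^2\le C\ell^\gamma$.

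In general, we insert into \eqref{up} the control that Theorem~\ref{thm:state}(c) assigns to $\bar\mu$, and use its error bound with $\vartheta_1$. By \eqref{pair} and $\ell\ge\sqrt\tau$,
\begin{equation}\label{up2}
\bar J_\sigma-\bar J\le C(\ell^\gamma+\tau^\vartheta\|\bar u_0\|).
\end{equation}

\textbf{IV -} \textit{A lower bound without stability of $S_\sigma$.}
Let $f=\bar y-\yd$, so that $\bar z=\Psi(f)$. We use the symmetry of $k$, the $(q-1)$-H\"older continuity of $\Psi$, \eqref{Mapprox} and Lemma~\ref{lem:state}(i) to get
\begin{align*}
(\bar z,f-Mf)&=\frac12\int_I\!\int_Ik(t,t')\int_\Omega(\bar z(t)-\bar z(t'))(f(t)-f(t'))\dd x\dd t\dd t'\\
&\le C\big(\omega(\yd,\tau)^q+\tau^{sq/2}\big).
\end{align*}
Since $M$ is a contraction, convexity gives
\[
\Phi(\bar y+e/2)\ge\tfrac1q\|M(f+e/2)\|_q^q\ge\Phi(\bar y)-(\bar z,f-Mf)+\tfrac12(\bar z,Me).
\]
Inserting this into \eqref{mid} yields
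\[
\Phi(\bar y_\sigma)-\Phi(\bar y)\ge c\|e\|_q^2+(\bar z,Me)-C\big(\omega(\yd,\tau)^q+\ell^{sq}\big).
\]
By the first identity of Step I, \eqref{pair} and Theorem~\ref{thm:state}(b) for $q$ and $q_1$, the number $(\bar z,Me)$ differs from $(\bar z,S(\bar\mu_\sigma-\bar\mu))$ by at most $C\ell^\gamma$. So \eqref{vi} gives
\[
\bar J_\sigma-\bar J\ge c\|e\|_q^2-C\big(\ell^\gamma+\omega(\yd,\tau)^q\big).
\]
Together with \eqref{up2} and Step I, this proves Theorem~\ref{thm:regular}.
\end{proof}

\section{Sharpness of the Rates}\label{sec:sharp}

We start from desired states whose adjoint is constant near an atom of the optimal control. Then we add a perturbation that, to leading order, only one of the two problems can see.

\subsection{Flat Desired States}

We call a desired state \emph{flat} if it has the form $S\mu^*-\Psi^{-1}(Lw^*)$, where
\begin{itemize}
\item $\mu^*=\sum_ia_i\delta_{b_i}$ is a nonempty finite sum with $a_i>0$ and distinct $b_i\in Q_c$,
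\item $w^*\in W$ is feasible, $Lw^*\in L^\infty(Q)$, and $w^*=-\alpha$ near each $b_i$.
\end{itemize}

\begin{lemma}\label{lem:flat}
There is an open ball $\mathcal O\subset L^q(Q)$ in which the flat desired states are dense.
\end{lemma}

\begin{proof}
Take $w^0\in C_c^\infty(Q_c)$ with $-\alpha\le w^0\le0$ and $w^0(b^0)=-\alpha$ at some point $b^0$. By \eqref{opt}, $\delta_{b^0}$ is optimal for the desired state $S\delta_{b^0}-\Psi^{-1}(Lw^0)$. Let $\mathcal O$ be a small ball around this function. By continuous dependence, every $\yd\in\mathcal O$ has $\bar\mu\ne0$ and $\|\bar w-w^0\|_{C(Z)}<\min\{\alpha,\beta\}$. Hence $\bar\mu$ is nonnegative, it is supported in $\supp w^0\subset Q_c$, and $\bar w=-\alpha$ on $\supp\bar\mu$.

Fix $\yd\in\mathcal O$. Since $\yd=\bar y-\Psi^{-1}(L\bar w)$, it suffices to approximate $\bar y$ in $L^q(Q)$ and $\bar w$ in $W$. By Lemma~\ref{lem:state}(ii), $\bar y$ is approximated by a finite sum $\sum a_iS\delta_{b_i'}$ with $a_i>0$ and distinct $b_i'\in\supp\bar\mu$. This remains true when the points are moved within small disjoint balls $B_i\subset\subset Q_c$ around them. Fix $\chi_i\in C_c^\infty(B_i)$ with $0\le\chi_i\le1=\chi_i(b_i')$.

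Approximate $L\bar w$ by a function in $C_c^\infty(Q)$ and multiply by a factor slightly below $1$. This gives a strictly feasible $w$, smooth in $Q$ and arbitrarily close to $\bar w$ in $W$. Let $c_i$ be the largest number with $w-c_i\chi_i\ge-\alpha$ on $B_i$. Then $0<c_i\le w(b_i')+\alpha$, which is arbitrarily small. The function $w'=w-\sum c_i\chi_i$ is feasible and attains the value $-\alpha$ at some $b_i\in B_i$.

As $b_i$ is an interior minimum, $w'+\alpha$ vanishes there to second order. For each $i$, subtract from $w'$ the product of $w'+\alpha$ with a $[0,1]$-valued cutoff of Euclidean radius $\rho$ that equals $1$ near $b_i$. The result $w^*$ is feasible and equals $-\alpha$ near each $b_i$. The function $L(w^*-w')$ is bounded uniformly in $\rho$, and the measure of its support tends to zero. Hence $w^*\to w'$ in $W$ as $\rho\to0$.
\end{proof}

\subsection{Perturbations of the Adjoint}

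\begin{lemma}\label{lem:pert}
Fix $(x^*,t^*)\in Q_c$ and a small $\iota>0$. Consider a sequence of discretizations as in Theorem~\ref{thm:lower} along which $\Lambda$ is bounded or tends to infinity. Put $(S_1,S_2)=(S,S_\sigma)$ in the first case and $(S_1,S_2)=(S_\sigma,S)$ in the second. Then there are points $b=(x_b,t_b)\to(x^*,t^*)$, functions $\theta\in C(Z)$ and $z_1\in L^p(Q)$ such that
\begin{gather*}
|\theta|\le1=\theta(b),\qquad\supp\theta\subset B(x_b,C\ell)\times(t^*-\iota,t^*+\iota),\\
\|z_1\|_p\le C,\qquad S_1^*z_1=E_\sigma\theta,\qquad\|S_2^*z_1\|_{C(Z)}=o(\eps_\sigma).
\end{gather*}
\end{lemma}

\begin{proof}
\textbf{I -} \textit{$\Lambda$ is bounded.}
Let $x_b$ be the incenter of an element containing $x^*$, and let $t_b$ be the midpoint of a time interval containing $t^*$. Take even functions $\chi_0\in C_c^\infty(\R^d)$ and $\chi_1\in C_c^\infty(\R)$ with integral zero, sufficiently small supports, and $|\chi_i|\le1=\chi_i(0)$. Put
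\begin{equation}\label{bubble}
\theta(x,t)=\chi_0\big((x-x_b)/\ell\big)\,\chi_1\big((t-t_b)/\ell^2\big).
\end{equation}
If $h^2\ge\tau$, the spatial support lies in one element, and $\chi_0$ and $\Delta\chi_0$ annihilate affine functions. If $h^2<\tau$, the temporal support lies in one interval, and $\chi_1$ and $\chi_1'$ annihilate constants. In both cases $L\theta$ is orthogonal to $\mathcal Y_\sigma$, so $S_\sigma^*L\theta=0$. Since $\|L\theta\|_p\le C\ell^{-s}$, we may take $z_1=E_\sigma L\theta$.

\textbf{II -} \textit{$\Lambda\to\infty$.}
Now $d\ge2$, $\nu\to\infty$ and $\ell\le2\sqrt\tau$. With $r_0=\max\{h,\tau\}$ we have $\nu=\tau/r_0^2$. Let $b=(x_b,t_n)$ be a grid node closest to $(x^*,t^*)$. Fix a smooth $\chi$ supported in the unit ball with $0\le\chi\le1=\chi(0)$. For $r_0\le r\le\sqrt\tau$ let $\phi_r\in Y_h$ be the nodal interpolant of $\chi_r=\chi((\cdot-x_b)/r)$. For $v_h\in Y_h$, an inverse estimate gives
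\[
\Big|\int_\Omega\nabla\phi_r\cdot\nabla v_h\Big|
=\Big|\int_\Omega\nabla(\phi_r-\chi_r)\cdot\nabla v_h-v_h\Delta\chi_r\Big|\le Cr^{-2}\|v_h\|_{L^1(B(x_b,2r))}.
\]
By the Hahn--Banach theorem there is $g_r$, vanishing outside $B(x_b,2r)$, with $|g_r|\le Cr^{-2}$ and $\int g_rv_h=\int\nabla\phi_r\cdot\nabla v_h$ for all $v_h\in Y_h$.

Let $N_r=\lceil\iota\tau/(2r^2)\rceil$ and $c_k=(-1)^{k-n}(1-|k-n|/N_r)_+$. Define $\theta_r\in\mathcal W_\sigma$ by $\theta_r(t_k)=c_k\phi_r$, and put
\[
f_r|_{I_k}=-\frac{c_k-c_{k-1}}{\tau_k}\,\phi_r+\frac{c_k+c_{k-1}}2\,g_r .
\]
Testing \eqref{dse} with $\theta_r$ shows that $S_\sigma^*f_r=\theta_r$. Since $N_r\tau\le\iota/2+\tau$, the function $\theta_r$ has the required size and support. We have $|c_k+c_{k-1}|\le1/N_r$, so $|f_r|\le C/\tau$. Moreover, $f_r$ vanishes outside a cylinder $U_r$ around $b$ of radius $2r$ and length $C\tau^2/r^2$. Using \eqref{gauss} and $d\ge2$, we conclude that
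\begin{align*}
\|f_r\|_p&\le C\tau^{-s/2}(r^2/\tau)^{(d-2)/(2p)},\\
\|S^*f_r\|_{C(Z)}&\le\frac C\tau\int_0^{C\tau^2/r^2}\min\Big\{1,\frac{r^2}t\Big\}\dd t\le C\,\frac{r^2}\tau\Big(1+\log\frac\tau{r^2}\Big).
\end{align*}

For $d\ge3$ take $\theta=\theta_{r_0}$ and $z_1=E_\sigma f_{r_0}$. Then $\|z_1\|_p\le C$ and $\|S^*z_1\|_{C(Z)}\le CE_\sigma(1+\log\nu)/\nu$. This is both $o(E_\sigma)$ and $o(1)$, because $(d-2)/(2p)<1$.

For $d=2$ let $n_0=\lfloor\log_4\nu\rfloor$ and $r_j=2^jr_0$, and take
\[
\theta=\frac1{n_0}\sum_{0\le j<n_0}\theta_{r_j},\qquad z_1=\frac{E_\sigma}{n_0}\sum_{0\le j<n_0}f_{r_j}.
\]
Summing the bounds above gives $\|S^*z_1\|_{C(Z)}\le CE_\sigma/n_0=o(\eps_\sigma)$. Furthermore, $|U_{r_i}\cap U_{r_j}|\le C4^{-|i-j|}\tau^2$. So the set covered by at least $k$ of these cylinders has measure at most $Cn_04^{-k}\tau^2$. It follows that $\|\sum_jf_{r_j}\|_p\le Cn_0^{1/p}\tau^{2/p-1}=Cn_0^{1/p}\tau^{-s/2}$. Thus $\|z_1\|_p\le C\Lambda n_0^{-1/q}\le C$.
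\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal O$ be as in Lemma~\ref{lem:flat}. For (a) it suffices to show that every subsequence has a further subsequence with a positive lower limit. So we may assume that Lemma~\ref{lem:pert} applies, and that $E:=E_\sigma$ either tends to zero or is bounded away from zero.

Fix a flat element $S\mu^*-\Psi^{-1}(z^*)$ of $\mathcal B$, where $z^*=Lw^*$. Write $\mu^*=\mu^\dagger+a\delta_{b^*}$, where $a\delta_{b^*}$ is one of its atoms. Choose $\chi\in C_c^\infty(Q_c)$ with values in $[0,1]$ such that $\chi=1$ near $b^*$, $\chi=0$ at the other atoms, and $w^*=-\alpha$ on $\supp\chi$. Apply Lemma~\ref{lem:pert} at $b^*$, with $\iota$ so small that eventually $\chi=1$ on $\supp\theta$.

Our desired states have the form
\[
\yd=y^\circ-\Psi^{-1}(z),\qquad y^\circ\to S\mu^*\ \text{ in }L^q(Q),\qquad\|z-z^*\|_p\le C\eta .
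\]
We fix $\eta>0$ so small that they eventually belong to $\mathcal B$. As $\Psi(y^\circ-\yd)=z$, the two objectives are, up to one common additive constant,
\begin{equation}\label{Ji}
\mathcal J_i(\mu)=D(S_i\mu,y^\circ)+\langle\mu,S_i^*z\rangle+R(\mu),\qquad i=1,2 .
\end{equation}
Let $\mu_i$ be minimizers and $y_i=S_i\mu_i$. These are uniformly bounded.

\textbf{I -} \textit{The construction for $E\to0$.}
Define $\rho$ by $\rho^s=\eta_1\sqrt E$, with $\eta_1>0$ to be fixed below. Then $\rho\to0$ and $\rho/\ell\to\infty$. Let $b_\pm$ be the translates of $b$ by $\pm\rho$ in the first spatial coordinate, and put
\[
\mu^\circ=\mu^\dagger+\tfrac a2(\delta_{b_+}+\delta_{b_-}),\qquad\mu'=\mu^\dagger+a\delta_b,\qquad y^\circ=S\mu^\circ,\qquad v=S_1\mu'-y^\circ .
\]
Lemma~\ref{lem:state}(iii) and Theorem~\ref{thm:state}(a) give $\|v\|_q\le C(\rho^s+E)$. Let $g=\eta(|v|/\|v\|_q)^{q-1}$, with $g=0$ if $v=0$. Then $\|g\|_p\le\eta$. Put
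\[
z=z^*-\eta z_1+2g\,\sgn(\sin jt)\,\mathbf 1_{\{|z^*-\eta z_1|<g\}} .
\]
By construction $|z|\ge g$ almost everywhere. For fixed $\sigma$, the last summand tends weakly to zero in $L^p(Q)$ as $j\to\infty$. Since $S^*$ and $S_\sigma^*$ are compact, we can choose $j$ so that both of its images have norm at most $E^2$. With \eqref{smooth} and Lemma~\ref{lem:pert} we obtain, in $C(Z)$,
\begin{equation}\label{adj}
S_1^*z=w^*-\eta E\theta+o(E),\qquad S_2^*z=w^*+o(E).
\end{equation}

\textbf{II -} \textit{The optimal values for $E\to0$.}
By \eqref{breg} and \eqref{adj}, $\mathcal J_2(\mu^\circ)\le CE^q+o(E)=o(E)$. Feasibility of $w^*$ gives $\mathcal J_2(\mu_2)\ge c\|y_2-y^\circ\|_q^2-o(E)$. Hence
\begin{equation}\label{two}
\min\mathcal J_2=o(E),\qquad\|y_2-y^\circ\|_q=o(\sqrt E).
\end{equation}
Next, $|y^\circ-\yd|=|z|^{p-1}\ge\eta^{p-1}|v|/\|v\|_q$. So the weighted bound in \eqref{breg} gives
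\[
D(S_1\mu',y^\circ)\le C_\eta\|v\|_q^2\le C_\eta(\eta_1^2E+E^2).
\]
By \eqref{adj}, $\langle\mu',S_1^*z\rangle+R(\mu')=-a\eta E+o(E)$. We fix $\eta_1$ small and obtain
\begin{equation}\label{one}
\min\mathcal J_1\le-\tfrac12a\eta E .
\end{equation}
Thus $|\bar J-\bar J_\sigma|\ge cE$.

\textbf{III -} \textit{The optimal states for $E\to0$.}
Take a smooth $\zeta$ with values in $[0,1]$ and $\zeta(b_\pm)=1$, supported in the cylinders of radius $\rho/2$ and length $\rho^2$ around $b_\pm$, such that $\|L\zeta\|_p\le C\rho^{-s}$. Eventually $\zeta$ and $\theta$ have disjoint supports, and $\chi=1$ on both. Hence $0\le\chi-\zeta-\theta\le2\chi$, and $w^*+\eta E(\chi-\zeta-\theta)$ is feasible. By \eqref{Ji} and \eqref{adj},
\[
\mathcal J_1(\mu_1)\ge-\eta E\,\langle\mu_1,\chi-\zeta\rangle-o(E).
\]
We combine this with \eqref{one} and $\langle\mu^\circ,\chi-\zeta\rangle=0$ to find
\[
\tfrac a3\le\langle\mu_1-\mu^\circ,\chi-\zeta\rangle=(L(\chi-\zeta),S\mu_1-y^\circ)\le C\rho^{-s}\big(\|y_1-y^\circ\|_q+E\big).
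\]
So $\|y_1-y^\circ\|_q\ge c\sqrt E$. By \eqref{two}, $\|\bar y-\bar y_\sigma\|_q=\|y_1-y_2\|_q\ge c\sqrt E$.

\textbf{IV -} \textit{The case $E\ge c$.}
Here $\Lambda\to\infty$, so $(S_1,S_2)=(S_\sigma,S)$. Take $y^\circ=S\mu^*$ and $z=z^*-\eta z_1$. Then $S^*z=w^*+o(1)$, whence $\min\mathcal J_2\ge-o(1)$.

Let $\tilde\mu$ be the control that Theorem~\ref{thm:state}(c) assigns to $\mu^*$. Then $S_\sigma\tilde\mu\to y^\circ$, and
\[
\langle\tilde\mu,S_\sigma^*z\rangle+R(\tilde\mu)\le\langle\mu^*,S^*z\rangle+R(\mu^*)+o(1)=o(1).
\]
Moreover, $\|S_\sigma\delta_b\|_q\le CE$ by Theorem~\ref{thm:state}(a), and $S_\sigma^*z(b)+\alpha=-\eta E+o(1)$. Therefore
\[
\mathcal J_1\big(\tilde\mu+\eta_1E^{-1}\delta_b\big)\le C\eta_1^q-\eta\eta_1+o(1).
\]
For small fixed $\eta_1$ this proves $|\bar J-\bar J_\sigma|\ge c$.

By the optimality conditions, $\bar J=V(\bar y)$ and $\bar J_\sigma=V(\bar y_\sigma)$, where $V(y)=\Phi(y)-(\Psi(y-\yd),y)$. This function is $(q-1)$-H\"older continuous on bounded sets, uniformly for $\yd\in\mathcal O$. Hence $\|\bar y-\bar y_\sigma\|_q\ge c$ as well. This completes the proof of (a).

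\textbf{V -} \textit{Proof of (b).}
For $k\in\mathbb N$, consider the set of all $\yd\in\mathcal O$ with $e_\sigma(\yd)\le k\eta_\sigma\eps_\sigma$ for every member of the sequence. It is relatively closed by continuous dependence, and it has empty interior by (a). Baire's theorem gives the assertion.
\end{proof}

\begin{remark}\label{rem}
The exponent $\gamma$ in Theorem~\ref{thm:regular} cannot be raised for the optimal value, uniformly on bounded subsets of $L^q(Q)\cap L^{m,\infty}(Q)$. To see this, take $\theta$ from \eqref{bubble}, $z=z^*-\ell^\gamma L\theta$ and $y^\circ=S\mu'$. Then $z$ is bounded in $L^{m/(q-1)}(Q)$, so $\yd=y^\circ-\Psi^{-1}(z)$ stays in such a subset. With $(S_1,S_2)=(S,S_\sigma)$ we have $\mathcal J_1(\mu')=-a\ell^\gamma$, whereas $\min\mathcal J_2\ge-o(\ell^\gamma)$ by \eqref{smooth}.
\end{remark}

\section{Consequences for the Choice of Grids}\label{sec:cons}

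The experiments in \cite{HHS} use the couplings $\tau=h^2/2$ and $\tau=h/2$. For these, on quasi-uniform time grids, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following exact orders of $\sup_{\yd\in\mathcal O}\|\bar y-\bar y_\sigma\|_q$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c}
&d=1&d=2&d=3,\ q<\frac32&d=3,\ \frac32\le q<\frac53\\\hline
\tau=h^2/2&h^{s/2}&h^{s/2}&h^{s/2}&h^{s/2}\\
\tau=h/2&h^{s/4}&h^{s/4}|\log h|^{1/(2q)}&h^{3/(2q)-1}&1
\end{array}
\]
In the last case the states still converge for every fixed desired state, by Theorem~\ref{thm:regular}. By Theorem~\ref{thm:lower}(b), however, no rate holds for all of them. More generally, let $p\le d$ and let the time grids be quasi-uniform. Then convergence is uniform on bounded subsets of $L^q(Q)$ if and only if $\tau^{p-2}=o(h^{d-2})$.

The computations in \cite{HHS} have $d=1$ and $q=4/3$. Their desired states are the state of a Dirac measure, up to a bounded function. For such data Theorem~\ref{thm:regular} applies with $m=3$ and gives
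\[
|\bar J-\bar J_\sigma|\le C(h+\sqrt\tau)^{5/3},\qquad\|\bar y-\bar y_\sigma\|_{L^{4/3}(Q)}\le C(h+\sqrt\tau)^{5/6}.
\]
These bounds concern \eqref{Ps} itself and do not include the sampling and mass lumping used in the implementation. We have not shown that the state exponent $\gamma/2$ is optimal for $m>q$, and we make no sharpness claim for the errors in the control norms.

\end{document}
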